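\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Haus}{\mathsf{Haus}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\rsh}{\mathsf{RSH}}
\newcommand{\Fk}{\mathcal F_k(\R^d)}

\title{Random Separating Hyperplanes and\\ Bi-Lipschitz Embeddings of Finite Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Max pooling is a standard way to represent a finite set of vectors by one vector, and the metric that goes with it is the Hausdorff distance. We ask how faithfully this distance can be preserved by a vector of fixed length. For sets of at most $k$ points in $\R^d$, the only earlier bi-Lipschitz embedding we know of uses at least $k!$ coordinates.

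We give an embedding with $\widetilde O(k^2d)$ coordinates and distortion $O(\sqrt k\log k)$ that can be computed in time polynomial in $k$ and $d$. The guarantee holds for all pairs of sets at once, with no assumption on diameter or separation. In every fixed dimension we obtain distortion $O(\sqrt k)$ with $O(k\log k)$ coordinates. Every embedding has distortion at least $\sqrt k$, so this determines the optimal distortion up to a constant factor in fixed dimension, and up to one logarithm in general.

The main tool is the idea behind the Random Separating Hyperplane theorem of Bhattacharyya, Kannan and Kumar. That theorem is useful when a point is far from a polytope compared with the polytope's diameter. We construct a lifting of finite sets that creates this situation however small their Hausdorff distance is.
\end{abstract}

\section{Introduction}

Many inputs in machine learning are finite sets of vectors. Networks such as PointNet~\cite{QSMG17} apply a feature map to each element and keep the maximum of each feature. The result depends on neither the order nor the multiplicities of the elements. The functions that such networks can approximate are those that are uniformly continuous in the Hausdorff distance~\cite{QSMG17,BH21}. The usual proof spends one feature on each cell of a grid. Its width is exponential in the dimension and tends to infinity with the accuracy.

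This paper gives a representation of polynomial width that preserves the Hausdorff distance at every scale, with nearly the least possible distortion. It has two parts. A deterministic lifting turns a set into a weighted set of bounded diameter. Max pooling along random directions then turns the weighted set into a vector.

\subsection{The Set Embedding Problem}

Let $\Fk$ be the family of non-empty subsets of $\R^d$ with at most $k$ points, where $k\ge2$, with the metric
\[
\Haus(X,Y)=\max\Big\{\max_{x\in X}\dist(x,Y),\ \max_{y\in Y}\dist(y,X)\Big\}.
\]
A map $\Phi:\Fk\to\R^L$ has \emph{width} $L$. It has \emph{distortion} at most $\Lambda$ if, after rescaling,
\[
\Haus(X,Y)\le|\Phi(X)-\Phi(Y)|\le\Lambda\,\Haus(X,Y)\qquad\text{for all }X,Y\in\Fk .
\]
Such a map lets Euclidean methods for nearest neighbors, clustering and Lipschitz regression run on sets, with a loss governed by $\Lambda$. We study the following question.
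\begin{quote}
Can width, running time and distortion all be polynomial in $k$ and $d$? What is the least possible distortion?
\end{quote}
The corresponding question for multisets under the Wasserstein distance has been studied at length. For sets, as far as we know, polynomial width was open even when $d=1$ (see Section~\ref{sec:related}). Our first result holds in every dimension.

\begin{theorem}[Any dimension]\label{thm:main}
There is a random map $\Phi:\Fk\to\R^L$ with $L=O(k^2d\log^2(kd))$, which can be drawn and evaluated in $\mathrm{poly}(k,d)$ time, such that with probability at least $0.9$,
\[
\Haus(X,Y)\le|\Phi(X)-\Phi(Y)|\le C\sqrt k\,\log k\cdot\Haus(X,Y)\qquad\text{for all }X,Y\in\Fk .
\]
Here $C$ is an absolute constant.
\end{theorem}

Time is counted in operations on real numbers, including elementary functions and rounding. The polynomial has a large degree, which we have not tried to reduce. For point clouds in a fixed dimension, the logarithm can be removed.

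\begin{theorem}[Fixed dimension]\label{thm:fixed}
Fix $d$. There is a deterministic map $\Psi$ on $\Fk$, with width and running time $\mathrm{poly}(k)$, such that for all $r\in[1,\infty]$ and all $X,Y$,
\[
\Haus(X,Y)\le\|\Psi(X)-\Psi(Y)\|_r\le C_d\,k^{1/r}\,\Haus(X,Y).
\]
With probability at least $0.9$, a random linear image of $\Psi$ of width $O_d(k\log k)$ has Euclidean distortion $O_d(\sqrt k)$.
\end{theorem}

A standard example (see the Appendix) shows that every embedding into $\ell_r$ with $r\ge2$ has distortion at least $k^{1/r}$, and that the width must be at least $kd$. So in fixed dimension the optimal distortion is $\Theta(k^{1/r})$ for every $r\geq 2$.

These results give an exact counterpart of the approximation theorem for PointNet. Every $1$-Lipschitz function $F:\Fk\to\R$ equals $g\circ\Phi$ for a $1$-Lipschitz $g$, namely $g(v)=\inf_X\{F(X)+|v-\Phi(X)|\}$. In fixed dimension, the case $r=\infty$ says more. The Lipschitz functions of sets are exactly the sup-norm Lipschitz functions of $\mathrm{poly}(k)$ fixed features, and the two Lipschitz constants agree up to a factor independent of $k$.

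\subsection{Random Separating Hyperplanes and Max Pooling}

Bhattacharyya, Kannan and Kumar~\cite{BKK23} consider a polytope with $k$ vertices and a point whose distance from it is at least $\delta$ times its diameter. Their Random Separating Hyperplane theorem ($\rsh$) says that a Gaussian direction separates the two, with a margin, with probability $k^{-O(1/\delta^2)}$. The proof conditions on the rare event that the direction has a large component toward the point, and then takes a union bound over the vertices. They deduce that polynomially many random linear optimization queries determine a polytope up to a small constant relative Hausdorff error.

The value of such a query, $\max_{x\in X}u\cdot x$, is a max-pooled feature. There are three obstacles to building an embedding from these features.
\begin{itemize}
\item They see only the convex hull of $X$. We map the points to a sphere, where each of them becomes a vertex.
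\item The ratio $\delta$ can be arbitrarily small. We make a magnified copy of the set at each dyadic scale and fold all the copies into one bounded region. After this, $\rsh$ is needed only with constant $\delta$.
\item Each scale adds to the Lipschitz constant. We switch a point on only at the scales where it has a neighbor. Then only $O(k)$ separated points are switched on over all scales together.
\end{itemize}

\begin{framed}
\noindent{\bf Lifted Probes Algorithm}

\noindent Draw, once, a map $\gamma$ to a sphere, Gaussian vectors $u_1,\dots,u_N$ (the \emph{probes}) and a Gaussian matrix $G$. Fix a threshold $t=\Theta(\sqrt{\log k})$. On input $X$:
\begin{enumerate}
\item Compute the lift of $X\cup\{0\}$, a list of $O(k^2)$ positions $p$ with weights $w$.
\item For each $i$, let $f_i$ be the maximum of $w\,(u_i\cdot\gamma(p)-t)_+$ over the list.
\item Output a fixed multiple of $Gf$, together with $\dist(0,X)$.
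\end{enumerate}
\end{framed}

In Step 1 the position and weight of a point depend on the other points. Some such dependence is necessary: for $k\ge3$, max pooling of finitely many features of individual points is never injective (see the Appendix).

\subsection{Related Work}\label{sec:related}

The spaces $\Fk$ are the symmetric products of Borsuk and Ulam~\cite{BU31}, who studied their topological embeddings. The closest earlier result is due to Kovalev~\cite{Kov15}, who proved that they have bi-Lipschitz embeddings into Euclidean space. His construction is an induction on $k$ and uses on the order of $k!$ coordinates already for $d=1$. Farach-Colton and Indyk~\cite{FI99} embed Hausdorff metrics into $\ell_\infty$ for nearest neighbor search. In fixed dimension they get distortion $1+\varepsilon$, but their width grows with the ratio of the largest distance to the smallest. The grid features in Section~\ref{sec:fixed} are in the spirit of theirs. They also resemble the landmark features used for persistence diagrams~\cite{MV24,MMVB26}.

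For multisets of $k$ points under the Wasserstein distance, sum pooling can be injective but is not bi-Lipschitz~\cite{AGARD23}, whereas sorting random projections is bi-Lipschitz~\cite{BHS22}. Dym et al.~\cite{DWTFB25} bound the distortion of sorting between the orders $\sqrt k$ and $k^2$. Multisets form a quotient of Euclidean space by a finite group, so the general theory of such quotients also applies~\cite{CIMP22,BDMQV25}. These embeddings depend on multiplicities and are therefore discontinuous on $\Fk$. For example, they keep $\{0,\varepsilon,1\}$ and $\{0,1-\varepsilon,1\}$ apart as $\varepsilon\to0$. Sarangi et al.~\cite{SSDD25} study set representations that preserve containment, and show that finite width is impossible for that task over an infinite ground set.

Several of our tools are borrowed. Lemma~\ref{lem:rsh} is the argument of~\cite{BKK23} with a fixed threshold; similar estimates appear in~\cite{KMS98}. The map to the sphere consists of random Fourier features~\cite{RR07}. Reusing coordinates for scales that are far apart goes back to Assouad~\cite{Ass83}. Lemma~\ref{lem:few} is a count of the kind used for net-trees~\cite{HM06}, and choosing the relevant scales separately for each point is a theme of~\cite{KLMN05}.

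\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $a_+=\max(a,0)$, and $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. A Gaussian vector is always standard, and $\varphi$ is the standard normal density. The parameters are
\begin{gather*}
n=2k+2,\qquad m=17n^2,\qquad t=216\sqrt{\ln(40m)},\qquad \kappa=\varphi(t)/t,\\
K=1024\,(n\sqrt d+t^2),\qquad J=\lceil\log_2(16K)\rceil .
\end{gather*}
Thus $t^2\lesssim\log k$ and $1/\kappa\le k^{O(1)}$. We use three standard facts.

\begin{fact}[\cite{BEHW89,Ver18}]\label{f:vc}
For a family of sets of VC dimension $V$, the empirical probabilities from $CV/\varepsilon^2$ or more independent samples are all within $\varepsilon$ of the true probabilities, with probability at least $0.99$. The sets obtained by applying a fixed Boolean formula to $h$ halfspaces in $\R^M$ have VC dimension $O(hM\log 2h)$.
\end{fact}

\begin{fact}[\cite{BDDW08}]\label{f:jl}
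Let $G$ have $L\ge C(W+\log T)$ rows and independent $N(0,1/L)$ entries. Given $T$ subspaces of dimension at most $W$, with probability at least $0.99$ we have $|v|/2\le|Gv|\le2|v|$ for every $v$ in their union.
\end{fact}

\begin{fact}\label{f:max}
Let $g_1,g_2,\dots$ be functions on $[0,1]$ with a common Lipschitz constant, and suppose that $f=\sup_i g_i$ is attained everywhere. Then $f$ is Lipschitz, and at almost every $\tau$ we have $f'(\tau)=g_i'(\tau)$ for every $i$ attaining the supremum. Also $f'=0$ almost everywhere on $\{f=0\}$.
\end{fact}

The last fact holds because two Lipschitz functions have the same derivative almost everywhere on the set where they agree.

\paragraph{Adding the origin.} Let $D=\Haus(X,Y)$, $D'=\Haus(X\cup\{0\},Y\cup\{0\})$ and $D''=|\dist(0,X)-\dist(0,Y)|$. Then
\begin{equation}\label{eq:origin}
\max(D',D'')\le D\le 2D'+D''.
\end{equation}
The first inequality is immediate. For the second, a point $x\in X$ is within $D'$ of $Y$ or of $0$. In the latter case $\dist(x,Y)\le|x|+\dist(0,Y)\le 2D'+D''$. The same holds with $X$ and $Y$ exchanged.

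Let $\mathcal S$ be the family of sets that contain $0$ and have at most $k+1$ points. By~\eqref{eq:origin}, it suffices to embed $\mathcal S$. This costs one extra coordinate, $\dist(0,X)$, and a constant factor in distortion.

\paragraph{The path between two sets.} Let $X,Y\in\mathcal S$ be at distance $D$. Pair each point of either set with a nearest point of the other. This gives at most $n$ pairs $(x_i,y_i)$ with $|x_i-y_i|\le D$. Put $x_i(\tau)=(1-\tau)x_i+\tau y_i$ and $X_\tau=\{x_i(\tau)\}_i$. Then $X_0=X$, $X_1=Y$, $|X_\tau|\le n$, and $\Haus(X_\tau,X_{\tau'})\le D|\tau-\tau'|$.

\medskip
Section~\ref{sec:rsh} proves the probabilistic estimates on the sphere, and Section~\ref{sec:lift} constructs the lift. Section~\ref{sec:main} combines them to prove Theorem~\ref{thm:main}. Section~\ref{sec:fixed} proves Theorem~\ref{thm:fixed}, and Section~\ref{sec:open} lists open problems.

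\section{Random Separating Hyperplanes on the Sphere}\label{sec:rsh}

The first lemma shows that the hyperplane $\{z:u\cdot z=t\}$ cuts off a given point from all distant points with probability $\Omega(\kappa)$.

\begin{lemma}\label{lem:rsh}
Let $a$ be a unit vector and $\mathcal Z$ a list of at most $4m$ unit vectors. Let $u$ be Gaussian and $\xi=u\cdot a$. The event $\xi\in[t+1/t,\,t+2/t]$ has probability at least $e^{-3}\kappa$. Conditioned on any value of $\xi$ in this interval, with probability at least $9/10$,
\[
u\cdot z\le 2t\ \text{ for all }z\in\mathcal Z,\qquad\text{and}\qquad u\cdot z\le t\ \text{ for all }z\in\mathcal Z\text{ with }|z-a|\ge1/6 .
\]
\end{lemma}
\begin{proof}
The interval has probability at least $\varphi(t+2/t)/t\ge e^{-3}\kappa$. Write $u=\xi a+v$, where $v$ is independent of $\xi$. The probability that $v\cdot z>t/144$ for some $z\in\mathcal Z$ is at most $4m\exp(-t^2/(2\cdot144^2))\le1/10$. If this does not happen, then $u\cdot z\le t+1+t/144\le2t$ for every $z$. If also $|z-a|\ge1/6$, then $a\cdot z\le71/72$, so $u\cdot z\le\frac{71}{72}(t+1)+\frac t{144}\le t$.
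\end{proof}

The second lemma will bound the rate at which a pooled feature changes when a tight cluster of points moves. The cost of a cluster is only logarithmic in its size.

\begin{lemma}\label{lem:cluster}
Let $z_1,\dots,z_h$ be unit vectors with $h\le n$ and $|z_i-z_1|\le\varepsilon:=1/(4t^2)$. Let $b_i\perp z_i$ satisfy $|b_i|\le1$. For Gaussian $u$,
\[
\E\max_i\Big\{\big((u\cdot z_i-t)^2+(u\cdot b_i)^2\big)\,\mathbf 1[u\cdot z_i>t]\Big\}\lesssim\kappa\log(2h).
\]
\end{lemma}
\begin{proof}
Let $Q$ be the maximum on the left. Write $u=\xi z_1+v$ with $v\perp z_1$, and put
\[
H=\max_i\max\{|v\cdot z_i|/\varepsilon,\ |v\cdot b_i|\}.
\]
This is the largest absolute value of $2h$ centered normal variables of variance at most $1$, and it is independent of $\xi$. Hence $\E H^2\le(\E H^4)^{1/2}\lesssim\log(2h)$. Since $0\le z_1\cdot z_i\le1$ and $|z_1\cdot b_i|\le\varepsilon$,
\[
u\cdot z_i\le\xi_++\varepsilon H,\qquad|u\cdot b_i|\le\varepsilon|\xi|+H .
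\]
If $H\le4t$, then $Q=0$ unless $\xi>t-1/t$, and in that case $Q\lesssim1+(\xi-t)^2+H^2$. As $\varphi(t+y)\le\varphi(t)e^{-ty}$,
\[
\E\big[Q\,\mathbf 1[H\le4t]\big]\lesssim\varphi(t)\int_{-1/t}^\infty(1+y^2+\E H^2)\,e^{-ty}\,dy\lesssim\kappa\log(2h).
\]
We always have $Q\lesssim\xi^2+H^2$, and $\Pr[H>4t]\le4he^{-8t^2}$. By Cauchy--Schwarz, the event $H>4t$ contributes $O(\sqrt h\,e^{-4t^2}\log(2h))$. This is $O(\kappa\log(2h))$ because $h\le e^{t^2}$.
\end{proof}

Finally, we need to map a bounded region to a sphere.

\begin{lemma}\label{lem:sphere}
Let $R\ge2$ and $M=\lceil Cd'\log R\rceil$ for a large constant $C$. Draw independent Gaussian vectors $\omega_1,\dots,\omega_M\in\R^{d'}$, and define the unit vector
\[
\gamma(p)=M^{-1/2}\big(\cos(\omega_l\cdot p),\ \sin(\omega_l\cdot p)\big)_{l\le M}\in\R^{2M}.
\]
With probability at least $0.97$, all $p,q$ of norm at most $R$ satisfy
\begin{equation}\label{eq:gamma}
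\tfrac13\min(1,|p-q|)\le|\gamma(p)-\gamma(q)|\le2|p-q|.
\end{equation}
\end{lemma}
\begin{proof}
With $v=p-q$, the middle quantity is $h(v)=\big(\frac1M\sum_l4\sin^2(\omega_l\cdot v/2)\big)^{1/2}$. By Fact~\ref{f:jl}, $\frac1M\sum_l(\omega_l\cdot v)^2\le4|v|^2$ for all $v$. So $\gamma$ and $h$ are $2$-Lipschitz.

For a unit vector $e$, $\Pr[1/2\le|\omega\cdot e|\le2]>0.57$. By Fact~\ref{f:vc}, for every $e$ at least half of the $\omega_l$ satisfy this condition. So for $|v|\le1$ we get $h(v)\ge\sqrt2\sin(|v|/4)\ge|v|/3$.

For $|v|\ge1$ we have $\E h(v)^2=2-2e^{-|v|^2/2}>0.78$. Hoeffding's inequality and a union bound give $h^2\ge1/2$ on a $\frac1{10}$-net of $\{1\le|v|\le2R\}$ of size $R^{O(d')}$. Hence $h\ge1/2$ on that whole set. Each of the three events we used has probability at least $0.99$.
\end{proof}

\section{From Sets to Weighted Sets of Bounded Diameter}\label{sec:lift}

\subsection{The lift}

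Let $X\subset\R^d$ have at most $n$ points. Fix two piecewise linear functions $\chi,\bar\chi:\R\to[0,1]$:
\begin{itemize}
\item $\chi$ is $1$-Lipschitz, equals $1$ on $[2,2^{16}]$, and vanishes outside $(1,2^{17})$;
\item $\bar\chi$ is $2$-Lipschitz, equals $1$ on $[1,2^{17}]$, and vanishes outside $(1/2,2^{18})$.
\end{itemize}
Let $j\in\mathbb Z$ and $s=2^j$. The \emph{weight} of $x\in X$ at level $j$ is
\[
w_j(x,X)=s\,\max_{x'\in X}\chi(|x-x'|/s)\in[0,s].
\]
We call $x$ \emph{active} at level $j$ if this weight is positive.

The position of $x$ will record $x/s$ modulo $2\pi K$ and $j$ modulo $J$. Two tags prevent the collisions that this folding could cause. For $x\in\R^d$ and $i\le d$, let
\begin{gather*}
U_{j,i}(X)=\bigcup_{x'\in X}[x'_i,\,x'_i+Ks],\qquad
\rk_{j,i}(x,X)=\frac2{Ks}\,\mathrm{length}\big(U_{j,i}(X)\cap(-\infty,x_i]\big),\\
T_j(X)=2\sum_{l>j}\ \max_{x,x'\in X}\bar\chi(|x-x'|/2^l).
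\end{gather*}
The first tag is a continuous version of the rank of $x$ along coordinate $i$, in which repeated points count once. The second is a continuous count of the coarser levels in use. It is non-increasing in $j$, and
\begin{equation}\label{eq:step}
T_{j-1}(X)=T_j(X)+2\quad\text{if some point of $X$ is active at level }j .
\end{equation}
The \emph{position} of $x$ at level $j$ is the following point of $\R^{d'}$, where $d'=3d+2$:
\[
p_j(x,X)=\Big(\big(K\cos\tfrac{x_i}{Ks},\ K\sin\tfrac{x_i}{Ks},\ \rk_{j,i}(x,X)\big)_{i\le d},\ \ j\bmod J,\ \ T_j(X)\Big).
\]
The \emph{lift} of $X$ is the list of pairs $(p_j(x,X),w_j(x,X))$ with positive weight. We call them \emph{lifted points}.

Each ordered pair $(x,x')$ makes $x$ active at no more than $17$ levels. So there are at most $m$ lifted points, and they can be computed in polynomial time. All positions have norm at most
\[
R:=(K+2n)\sqrt d+J+19n^2=\mathrm{poly}(k,d).
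\]

\begin{lemma}\label{lem:stable}
Let $X,Y$ have at most $n$ points each, and let $D=\Haus(X,Y)$. For $x\in X$, $y\in Y$ and $s=2^j$,
\begin{gather*}
|w_j(x,X)-w_j(y,Y)|\le|x-y|+D,\qquad|T_j(X)-T_j(Y)|\le8D/s,\\
|p_j(x,X)-p_j(y,Y)|\le(2|x-y|+9D)/s .
\end{gather*}
\end{lemma}
\begin{proof}
Each point of one set is within $D$ of a point of the other. This gives the first bound. It also shows that the $l$th maximum in $T_j$ changes by at most $4D/2^l$, which gives the second.

Each of $U_{j,i}(X)$ and $U_{j,i}(Y)$ is a union of at most $n$ intervals and lies in the $D$-neighborhood of the other. So for any $x,y\in\R^d$,
\begin{equation}\label{eq:rank}
|\rk_{j,i}(x,X)-\rk_{j,i}(y,Y)|\le\frac{2(|x-y|+2nD)}{Ks}.
\end{equation}
Since $K\ge4n\sqrt d$, the vector of ranks moves by at most $(|x-y|+D)/s$. The vector of sines and cosines moves by at most $|x-y|/s$. Adding these and the change in $T_j$ gives the third bound.
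\end{proof}

\subsection{Counting the active points}

\begin{lemma}\label{lem:few}
Let $|X|\le n$. For each $j$, let $B_j\subseteq X$ be a set of points that are active at level $j$ and are pairwise more than $2^j$ apart. Then $\sum_j|B_j|\le42n$.
\end{lemma}
\begin{proof}
Let $V_j=X$ for all sufficiently negative $j$. After that, let $V_j$ be a maximal subset of $V_{j-1}$ with pairwise distances greater than $2^j$. Every point of $X$ is within $2^{j+1}$ of $V_j$. Put $E_j=V_{j-2}\setminus V_{j+19}$. Each point belongs to at most $21$ of these sets, so it suffices to prove $|B_j|\le2|E_j|$.

Each $b\in B_j$ has some $b'\in X$ with $2^j<|b-b'|<2^{j+17}$. Choose $\pi(b),\pi'(b)\in V_{j-2}$ within $2^{j-1}$ of $b,b'$ respectively. Then $\pi$ is injective and $0<|\pi(b)-\pi'(b)|<2^{j+18}$.

At most $|E_j|$ points $b$ have $\pi(b)\in E_j$. Every other $b$ has $\pi(b)\in V_{j+19}$, and hence $\pi'(b)\in E_j$. Two such points cannot share a value of $\pi'$, since their images under $\pi$ would be less than $2^{j+19}$ apart. So there are at most $|E_j|$ of them as well.
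\end{proof}

Lemma~\ref{lem:cluster} needs clusters much tighter than $2^j$. The next lemma shows that these can be afforded.

\begin{lemma}\label{lem:parts}
Let $X=\{x_i\}$ be given by a list of at most $n$ points, possibly with repeats, and let $\lambda\ge1$ be an integer. There are partitions $\mathcal P_j$ of the indices, $j\in\mathbb Z$, such that the points of each part of $\mathcal P_j$ have diameter at most $n2^{j-\lambda}$, and
\[
\sum_j\ \sum_{\substack{I\in\mathcal P_j\text{ containing a}\\ \text{point active at level }j}}\ln(2|I|)\lesssim n(\log n+\lambda).
\]
\end{lemma}
\begin{proof}
Join $i$ and $i'$ when $|x_i-x_{i'}|\le2^{j-\lambda}$, and let $\mathcal P_j$ consist of the connected components. The diameter bound is clear, and $\mathcal P_j$ refines $\mathcal P_{j+1}$. Call $I\in\mathcal P_j$ \emph{light} if the part of $\mathcal P_{j+\lambda}$ containing it has size at least $2|I|$, and \emph{heavy} otherwise.

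Two heavy parts of $\mathcal P_j$ lie in different parts of $\mathcal P_{j+\lambda}$, so their points are more than $2^j$ apart. By Lemma~\ref{lem:few}, the heavy parts contribute at most $42n\ln(2n)$ to the sum.

For a light part $I$, charge $\ln(2|I|)/|I|$ to each of its indices. Fix an index and an integer $a\ge0$. If its part at level $j$ is light and has size in $[2^a,2^{a+1})$, then its part has size at least $2^{a+1}$ from level $j+\lambda$ on. So this happens at no more than $\lambda$ levels. The total charge to the index is at most $\lambda\sum_a(a+2)2^{-a}=6\lambda$.
\end{proof}

\subsection{A witness to the Hausdorff distance}

We now show that the lifts of two distinct sets differ in one of two simple ways. Either one lift has a point of large weight where the other has almost nothing, or an isolated cluster has been displaced.

\begin{theorem}\label{thm:witness}
Let $X,Y\in\mathcal S$ and $D=\Haus(X,Y)>0$. After exchanging $X$ and $Y$ if necessary, there is a lifted point $(p,\alpha)$ of $X$ for which (I) or (II) below holds. Here a lifted point of $X$ or $Y$ is called \emph{remote} if its position is at distance at least $1$ from $p$, \emph{faint} if its weight is at most $D/K$, and a \emph{core} point if it is neither.
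\begin{itemize}
\item[(I)] $\alpha\ge D/256$, and $Y$ has no core points.
\item[(II)] There is a point $q$ with $|q|\le R$ such that $\sigma=|p-q|$ satisfies $\sigma\le1/2$ and $\alpha\sigma\ge D/2$. The core points of $X$ have weight $\alpha$ and lie within $\sigma/24$ of $p$. The core points of $Y$ have weight at most $\alpha$ and lie within $\sigma/24$ of $q$.
\end{itemize}
\end{theorem}
\begin{proof}
We begin with two claims. In both, $a\in X$ is active at a level $j$ such that $s=2^j\ge D/256$. We write $p=p_j(a,X)$, and $Z$ is either $X$ or $Y$.

\begin{claim}\label{cl:same}
Every $z\in Z$ satisfies $|p_j(z,Z)-p|\ge\min\{1,\ 0.9|z-a|/s\}$.
\end{claim}
\begin{proof}
If $|z_i-a_i|\le Ks$ for all $i$, the sines and cosines give the bound, since $2\sin(\theta/2)\ge0.9\,\theta$ on $[0,1]$. Suppose $z_i>a_i+Ks$ for some $i$. As $[a_i,a_i+Ks]\subseteq U_{j,i}(X)$, we have $\rk_{j,i}(z,X)\ge\rk_{j,i}(a,X)+2$. By~\eqref{eq:rank}, replacing $X$ by $Z$ on the left changes it by at most $4nD/(Ks)\le1$. So the two positions differ by at least $1$ in this coordinate. If $a_i>z_i+Ks$, exchange the roles of $(a,X)$ and $(z,Z)$.
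\end{proof}

\begin{claim}\label{cl:other}
Every lifted point of $Z$ from a level $l\ne j$ is remote or faint.
\end{claim}
\begin{proof}
If $l\not\equiv j\pmod J$, the point is remote. Otherwise $|l-j|\ge J$, and we use~\eqref{eq:step} and Lemma~\ref{lem:stable}. If $l\ge j+J$, then $2^l\ge16D$, and
\[
T_j(X)\ge T_{l-1}(X)\ge T_{l-1}(Z)-16D/2^l\ge T_l(Z)+1 .
\]
If $l\le j-J$ and $s\ge16D$, then
\[
T_l(Z)\ge T_{j-1}(Z)\ge T_{j-1}(X)-16D/s\ge T_j(X)+1 .
\]
In both cases the point is remote. If $l\le j-J$ and $s<16D$, its weight is at most $2^l\le16D/2^J\le D/K$.
\end{proof}

By symmetry, assume that $a\in X$ has $\dist(a,Y)=D$, and let $b\in Y$ satisfy $|a-b|=D$. Say that a point \emph{has a neighbor} if some point of its own set lies at a distance in $[D/64,\,256D]$ from it.

\emph{Case 1: $a$ has a neighbor.} Choose $s=2^j\in(D/256,\,D/128]$. The distance to the neighbor lies in $[2s,2^{16}s]$, so $\alpha:=w_j(a,X)=s$. Every point of $Y$ is at least $2s$ from $a$. By the two claims, (I) holds.

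\emph{Case 2: $a$ has no neighbor, but $b$ has one.} Each point of $X$ is within $D/64$ of $a$ or more than $256D$ from it. So $\dist(b,X)\ge D/2$, and the argument of Case 1 applies to $b$ with $X$ and $Y$ exchanged.

\emph{Case 3: neither has a neighbor.} Let $X'$ be the set of points of $X$ within $D/64$ of $a$, and $Y'$ the set of points of $Y$ within $D/64$ of $b$. Since $0\in Y$, we have $|a|\ge D$, and so $0\in X\setminus X'$. Thus $h=\dist(a,X\setminus X')$ is finite, and $h>256D$.

Choose $s=2^j\in(h/8,\,h/4]$, so that $s>32D$. Let $x^*\in X\setminus X'$ be nearest to $a$. Every point of $X'$ is at a distance in $[2s,16s]$ from $x^*$, and therefore has weight $\alpha:=s$ at level $j$. Put $p=p_j(a,X)$ and $q=p_j(b,Y)$. By Claim~\ref{cl:same} and Lemma~\ref{lem:stable},
\[
0.9\,D/s\le\sigma\le11D/s\le1/2 .
\]
Apply Lemma~\ref{lem:stable} within each set. The positions of $X'$ and $Y'$ at level $j$ lie within $D/(32s)\le\sigma/24$ of $p$ and $q$ respectively.

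It remains to check that there are no other core points. A point $y\in Y\setminus Y'$ is more than $255D$ from $a$. Its nearest point in $X$ is therefore outside $X'$, which gives $|y-a|\ge h-D\ge2s$. Points of $X\setminus X'$ are also at least $2s$ from $a$. By Claim~\ref{cl:same}, all lifted points at level $j$ that come from these points are remote. Claim~\ref{cl:other} handles the other levels. So (II) holds.
\end{proof}

\section{From Weighted Sets to Vectors}\label{sec:main}

We now prove Theorem~\ref{thm:main}. Fix a map $\gamma$ satisfying~\eqref{eq:gamma} for the radius $R$ of Section~\ref{sec:lift}. Then $M=\Theta(d\log(kd))$. For $u\in\R^{2M}$ and $|X|\le n$, define
\[
f_u(X)=\max_{x\in X,\ j\in\mathbb Z}\ w_j(x,X)\,\big(u\cdot\gamma(p_j(x,X))-t\big)_+ .
\]

\subsection{One random probe}

\begin{theorem}\label{thm:one}
Let $X,Y\in\mathcal S$, $D=\Haus(X,Y)$ and $\Delta(u)=f_u(X)-f_u(Y)$. Then $|\Delta(u)|\le24D|u|$ for every $u$. For Gaussian $u$,
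\[
\frac{\kappa}{t^2}\,D^2\ \lesssim\ \E\,\Delta(u)^2\ \lesssim\ \kappa\,k\log k\cdot D^2 .
\]
\end{theorem}
\begin{proof}
We may assume $D>0$.

\emph{Upper bound.} Follow the path $X_\tau$ from $X$ to $Y$. Put
\[
w_{ij}(\tau)=w_j(x_i(\tau),X_\tau),\qquad z_{ij}(\tau)=\gamma(p_j(x_i(\tau),X_\tau)).
\]
By Lemma~\ref{lem:stable} and~\eqref{eq:gamma}, these functions have Lipschitz constants $2D$ and $22D/2^j$. Since $w_{ij}\le2^j$ and $|z_{ij}|=1$, at almost every $\tau$ we have
\[
|w_{ij}'|\le2D,\qquad|w_{ij}z_{ij}'|\le22D,\qquad z_{ij}'\perp z_{ij}.
\]
Each function $w_{ij}(u\cdot z_{ij}-t)_+$ is therefore $24D|u|$-Lipschitz, which proves the pointwise bound. By Fact~\ref{f:max}, for almost every $\tau$,
\begin{equation}\label{eq:deriv}
\Big|\frac{d}{d\tau}f_u(X_\tau)\Big|\le\max_{i,j:\ w_{ij}>0}\big(2D\,|u\cdot z_{ij}-t|+|u\cdot w_{ij}z_{ij}'|\big)\,\mathbf 1[u\cdot z_{ij}>t],
\end{equation}
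where an empty maximum is $0$.

Fix $\tau$, and apply Lemma~\ref{lem:parts} to the list $(x_i(\tau))$ with $\lambda=\lceil\log_2(16nt^2)\rceil\lesssim\log k$. Within one part of $\mathcal P_j$, the vectors $z_{ij}$ have diameter at most $4n2^{-\lambda}\le1/(4t^2)$. Bound the square of the maximum in~\eqref{eq:deriv} by the sum, over levels and parts, of the squared maximum within the part. Lemma~\ref{lem:cluster} applies to the active indices of each part, with $b_i=w_{ij}z'_{ij}/(22D)$. We obtain
\[
\E\Big|\frac d{d\tau}f_u(X_\tau)\Big|^2\lesssim\kappa D^2\,n(\log n+\lambda)\lesssim\kappa\,k\log k\cdot D^2
\]
for almost every $\tau$. The upper bound follows from $\Delta(u)^2\le\int_0^1|\frac d{d\tau}f_u(X_\tau)|^2d\tau$ and Fubini's theorem.

\emph{Lower bound.} Take $(p,\alpha)$ from Theorem~\ref{thm:witness}, and put $a=\gamma(p)$. We identify each lifted point with the image $z$ of its position under $\gamma$. Remote points satisfy $|z-a|\ge1/3$. A faint point with $u\cdot z\le2t$ has value at most
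\begin{equation}\label{eq:faint}
tD/K\le D/(1024\,t)
\end{equation}
in the maximum defining $f_u$.

Suppose (I) holds. Apply Lemma~\ref{lem:rsh} to $a$ and the lifted points of $Y$. With probability $\Omega(\kappa)$, we have $f_u(X)\ge\alpha/t\ge D/(256t)$, the remote points of $Y$ have value $0$, and its faint points obey~\eqref{eq:faint}. Then $\Delta(u)\ge D/(512t)$, as required.

Suppose (II) holds. We compare the probe with its mirror image. Put $b=\gamma(q)$ and $\rho=|a-b|$, so that $\sigma/3\le\rho\le1$. Let $e=(a-b)/\rho$, and let $S$ be the reflection in the hyperplane $e^\perp$. Since $a$ and $b$ are unit vectors, $S$ exchanges them, and $e\cdot a=-e\cdot b=\rho/2$. The core points of $X$ and $Y$ lie within $\sigma/12\le\rho/4$ of $a$ and $b$ respectively. Hence
\begin{equation}\label{eq:sides}
e\cdot z\ge\rho/4\ \text{ on the core of }X,\qquad e\cdot z\le-\rho/4\ \text{ on the core of }Y .
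\end{equation}
The position of a remote point is at least $1/2$ from $q$. So a remote point also satisfies $|Sz-a|=|z-b|\ge1/6$.

Apply Lemma~\ref{lem:rsh} to $a$ and the list of all lifted points of $X$ and $Y$ together with their reflections. Given $\xi=u\cdot a>0$, the variable $u\cdot e$ is normal with positive mean and variance $1-\rho^2/4\ge3/4$. It is therefore at least $1/2$ with conditional probability at least $1/4$. So with probability at least $(\frac14-\frac1{10})e^{-3}\kappa$, all of the following hold:
\begin{itemize}
\item $u\cdot a\ge t+1/t$ and $u\cdot e\ge1/2$;
\item every remote point has value $0$ under both $u$ and $Su$;
\item every faint point obeys~\eqref{eq:faint} under both $u$ and $Su$.
\end{itemize}
Assume this event. Let $F_u(X)$ and $F_u(Y)$ be the maxima over core points only. We have $Su\cdot z=u\cdot z-2(u\cdot e)(e\cdot z)$, and all core points of $X$ have weight $\alpha$. So~\eqref{eq:sides} gives
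\[
F_{Su}(X)\le\big(F_u(X)-\alpha\rho/4\big)_+,\qquad F_{Su}(Y)\ge F_u(Y).
\]
By (II), $\alpha\ge D$ and $\alpha\rho/4\ge D/24\ge D/t$. In particular $(p,\alpha)$ is a core point, and $F_u(X)\ge D/t$. It follows that $F_u(X)-F_{Su}(X)\ge D/t$. Restoring the faint points changes each of the four maxima by at most $D/(1024t)$. Thus $\Delta(u)-\Delta(Su)\ge D/(2t)$ on our event. Since $Su$ is also Gaussian,
\[
\E\,\Delta(u)^2\ge\tfrac14\,\E\big(\Delta(u)-\Delta(Su)\big)^2\gtrsim\kappa D^2/t^2 .\qedhere
\]
\end{proof}

\subsection{Polynomially many probes serve all pairs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\mu=\kappa/t^2\ge k^{-O(1)}$. Theorem~\ref{thm:one} says that, for absolute constants $c$ and $C$,
\begin{equation}\label{eq:pop}
c\mu D^2\le\E\,\Delta(u)^2\le C\mu\,k\log^2k\cdot D^2 .
\end{equation}
As a function of $u$, $f_u(X)$ is a maximum of $m+1$ affine functions $A_0=0,A_1,\dots,A_m$, where we pad with zeros if needed. Likewise $f_u(Y)=\max_lA'_l(u)$. For every $y$,
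\[
\{u:\Delta(u)>y\}=\bigcup_l\bigcap_{l'}\{u:A_l(u)-A'_{l'}(u)>y\}.
\]
By Fact~\ref{f:vc}, the sets $\{u:|\Delta(u)|>y\}$, over all $X$, $Y$ and $y$, have VC dimension $V=\mathrm{poly}(k,d)$.

Let $B=C_1\sqrt M$ and $\varepsilon=c\mu/(2304B^2)$. Draw $N=O(V/\varepsilon^2)$ Gaussian probes. With probability at least $0.99$, they estimate the probabilities of all these sets to within $\varepsilon$. We have $\Pr[|u|>B]\le\exp(-(C_1-\sqrt2)^2M/2)$, while $M\gtrsim\log(kd)$ and $N=C_1^4\,\mathrm{poly}(k,d)$. So for a large enough constant $C_1$, all the probes have norm at most $B$ with probability at least $0.99$, and
\[
\E\big[|u|^2\,\mathbf 1[|u|>B]\big]\le c\mu/2304 .
\]
Now use $\Delta^2=\int_0^\infty2y\,\mathbf 1[|\Delta|>y]\,dy$ and $|\Delta(u)|\le24D|u|$, splitting the integral at $y=24DB$. For all $X,Y\in\mathcal S$ at once,
\[
\Big|\frac1N\sum_i\Delta(u_i)^2-\E\,\Delta(u)^2\Big|\le576D^2\Big(B^2\varepsilon+\frac{c\mu}{2304}\Big)=\frac{c\mu D^2}2 .
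\]
With~\eqref{eq:pop}, this shows that $\Phi_0(X)=(N\mu)^{-1/2}(f_{u_i}(X))_{i\le N}$ satisfies
\[
D\lesssim|\Phi_0(X)-\Phi_0(Y)|\lesssim\sqrt k\,\log k\cdot D .
\]

It remains to reduce the width. The vector $\Phi_0(X)$ is determined by the $W=m(2M+1)$ coefficients of $A_1,\dots,A_m$. The quantities $A_l(u_i)-A_{l'}(u_i)$ are at most $N(m+1)^2$ linear forms in these coefficients, so they take $(Nm)^{O(W)}$ sign patterns. For each pattern, $\Phi_0(X)$ is a linear function of the coefficients. Hence all differences $\Phi_0(X)-\Phi_0(Y)$ lie in a union of $(Nm)^{O(W)}$ subspaces of dimension at most $2W$. By Fact~\ref{f:jl}, a Gaussian matrix $G$ with
\[
O(W\log(Nm))=O(k^2d\log^2(kd))
\]
rows preserves their lengths within a factor of $2$.

By~\eqref{eq:origin}, a constant multiple of $X\mapsto\big(G\Phi_0(X\cup\{0\}),\ \dist(0,X)\big)$ is the required map. The failure probabilities add up to at most $0.06$, and every step takes polynomial time.
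\end{proof}

\section{The Optimal Distortion in Fixed Dimension}\label{sec:fixed}

When $d$ is fixed, the ball that contains the lift can be covered by a grid of polynomial size. The grid can then replace the random probes.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $\Gamma$ be the set of points of $(100\sqrt{d'})^{-1}\mathbb Z^{d'}$ of norm at most $R+1$. It has $(kd)^{O(d)}$ points, and every point of norm at most $R+1/2$ is within $1/200$ of it. For $z\in\Gamma$, define
\[
\Psi_z(X)=\max_{x\in X,\ j\in\mathbb Z}\ w_j(x,X)\,\big(\tfrac12-|p_j(x,X)-z|\big)_+ .
\]

\begin{claim}\label{cl:sparse}
If $|X|\le n$, then $\Psi(X)$ has $O_d(k)$ non-zero coordinates.
\end{claim}
\begin{proof}
Choose each $B_j$ in Lemma~\ref{lem:few} to be maximal. Every point active at level $j$ is within $2^j$ of some $b\in B_j$, so its position is within $2$ of $p_j(b,X)$. Hence every $z$ with $\Psi_z(X)>0$ lies in one of at most $42n$ balls of radius $5/2$.
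\end{proof}

Let $X,Y\in\mathcal S$ be at distance $D>0$. Along the path $X_\tau$, each coordinate $\Psi_z$ is $12D$-Lipschitz by Lemma~\ref{lem:stable}. By Claim~\ref{cl:sparse} and Fact~\ref{f:max}, at almost every $\tau$ only $O_d(k)$ coordinates have a non-zero derivative. Integrating gives $\|\Psi(X)-\Psi(Y)\|_r\le C_dk^{1/r}D$.

For the lower bound we find one coordinate that differs by $\Omega(D)$. Apply Theorem~\ref{thm:witness}. In case (I), take $z\in\Gamma$ within $1/200$ of $p$. Then $\Psi_z(X)\ge0.49D/256$. Remote points have value $0$, so $\Psi_z(Y)\le D/(2K)$. The difference is at least $D/1000$.

In case (II), let $e=(p-q)/\sigma$ and take $z\in\Gamma$ within $1/200$ of $p+e/4$. Then $|z-p|\le0.255$, and the unit vector $e'=(z-p)/|z-p|$ satisfies $|e'-e|\le0.04$. The point $(p,\alpha)$ has value
\[
v:=\alpha\big(\tfrac12-|z-p|\big)\ge0.245\,\alpha\ge D/5 .
\]
If $y$ is the position of a core point of $Y$, then
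\[
|z-y|\ge e'\cdot(z-y)=|z-p|+e'\cdot(p-y)\ge|z-p|+\sigma\big(0.96-\tfrac1{24}\big)\ge|z-p|+\sigma/2 .
\]
Its value is therefore at most $(v-\alpha\sigma/2)_+\le v-D/5$. Remote points have value $0$, and faint points have value at most $D/(2K)$. So $\Psi_z(X)-\Psi_z(Y)\ge D/6$.

Together with~\eqref{eq:origin} and a rescaling, this proves the first statement. By Claim~\ref{cl:sparse}, all differences $\Psi(X)-\Psi(Y)$ lie in a union of $\exp(O_d(k\log k))$ coordinate subspaces of dimension $O_d(k)$. Fact~\ref{f:jl} gives the second statement.
\end{proof}

\section{Open Problems}\label{sec:open}
\begin{itemize}
\item[(i)] When $d$ is unbounded, the optimal Euclidean distortion lies between $\sqrt k$ and $O(\sqrt k\log k)$. Is some power of $\log k$ necessary?
\item[(ii)] Can the width in Theorem~\ref{thm:main} be reduced to $\widetilde O(kd)$, and the running time to a polynomial of small degree?
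\item[(iii)] Do convex polytopes with $k$ vertices, under the Hausdorff distance, embed with distortion $\mathrm{poly}(k)$? Our theorems do not apply to their vertex sets, because a nearly flat vertex can appear or disappear under an arbitrarily small change of the polytope.
\end{itemize}

\appendix
\section*{Appendix: Two Examples}

The first example is the standard differentiation argument, applied to a cube inside $\Fk$. It gives the lower bounds quoted in the introduction.

\medskip\noindent{\bf Example 1.}
For $y\in(0,1)^k$, let $X_y=\{(3i+y_i)e_1:1\le i\le k\}$. Then $\Haus(X_y,X_{y'})=\|y-y'\|_\infty$. Suppose that $\Phi$ has distortion $\Lambda$ as a map into $\ell_r$, where $2\le r<\infty$. By Rademacher's theorem, which holds for maps into reflexive spaces, $y\mapsto\Phi(X_y)$ has a derivative $A$ at some point. It satisfies $\|y\|_\infty\le\|Ay\|_r\le\Lambda\|y\|_\infty$.

For independent random signs $\epsilon_i$ and real numbers $a_i$, we have $\E|\sum_i\epsilon_ia_i|^r\ge(\sum_ia_i^2)^{r/2}\ge\sum_i|a_i|^r$. Applying this in each coordinate gives
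\[
\Lambda^r\ge\E\Big\|\sum_i\epsilon_iAe_i\Big\|_r^r\ge\sum_i\|Ae_i\|_r^r\ge k .
\]
If we let the $k$ points move in all $d$ directions, the derivative is an injective linear map on $\R^{kd}$. So the width is at least $kd$.

\medskip
The second example shows that one layer of max pooling is not enough. It is close to the impossibility result of~\cite{SSDD25}.

\medskip\noindent{\bf Example 2.}
Let $h:\R^d\to\R^L$ be any function. Start with an infinite sequence of distinct points. By passing to a subsequence $L$ times, we may assume that every coordinate of $h$ is monotone along it. Its first three points $a,b,c$ satisfy $h(b)\le\max(h(a),h(c))$ in every coordinate. So max pooling of $h$ gives the same output on $\{a,c\}$ and $\{a,b,c\}$.

\end{document}
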